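\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\jb}[1]{\langle #1\rangle}
\begin{document}

\title{Polynomial minimum variance filters for continuous-discrete state space
models: convergence and collapse of the hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear, quadratic and polynomial minimum variance filters form a hierarchy
of suboptimal filters. Its limit is studied here for diffusions with smooth
Lipschitz coefficients, observed linearly at equal time intervals in
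nondegenerate Gaussian noise. When the diffusion matrix is comparable to
$(1+|x|^2)^{\gamma}I$ and the initial law has an exponential moment, the
hierarchy converges to the optimal filter if and only if $\gamma\le1/2$. For
mean square stable equations with nondegenerate multiplicative noise
($\gamma=1$), it collapses. Filters of all degrees exist at every finite time,
but in the long run none of them improves on the filter of degree $n_*$, where
$2n_*$ is the order of the highest finite even moment of the stationary law. A
slightly higher moment is assumed finite, which is automatic if $n_*=1$ or the
equation is linear. Thus, if the stationary fourth moment is infinite, the best
linear filter is asymptotically the best polynomial filter of any degree and
memory. The limiting error is strictly larger than the optimal one. In a scalar
example, the two-moment recursion of Jimenez and Ozaki, whose gain depends on
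the data, beats all polynomial filters by an arbitrarily large factor in long
run average error.
\end{abstract}

\section{Introduction}

The optimal estimate of the state of a diffusion from noisy discrete
observations is a conditional mean, which can seldom be computed with finitely
many equations \cite{Jaz}. A standard alternative is to minimize the error
variance within a smaller class of functions of the data. This leads to the
linear \cite{DK}, the quadratic \cite{DGR} and the polynomial
\cite{CGR96,CGR97} filters. They are particularly attractive for linear state
equations with multiplicative noise, whose moments of every order satisfy closed
linear equations. For continuous-discrete models, Jimenez and Ozaki \cite{JO}
and Jimenez \cite{J} followed another route. Their Linear Minimum Variance (LMV)
filter carries only two moments, but updates both of them with the data. Two
questions arise. How close to the optimal filter can one get by raising the
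degree? And is a recursion with two moments merely the first step on that way?

The first question has a simple answer when polynomials are dense in the $L^2$
space of the observations, for instance under an exponential moment condition
\cite{AC,DX}. Convergence results for other filters built on many moments rest
on similar determinacy hypotheses \cite{ZS}. Multiplicative noise is outside
their scope. It produces lognormal tails at finite times, and the lognormal law
is not determined by its moments \cite{Hey}. It also produces power tails in the
stationary regime \cite{Kes}. The theory of M.~Riesz and Krein
\cite{Akh,Koo} describes the closure of the polynomials of one variable under a
fixed heavy tailed weight. In filtering, however, the weight changes with time,
and the number of variables and the degree are both unbounded. To our knowledge,
the long run limit of the hierarchy has not been identified for such models.

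In this paper that limit is found, for linear and nonlinear state equations with
nondegenerate multiplicative noise that are stable in mean square. Under a mild
moment condition, the hierarchy stops at a finite degree $n_*$, which is read off
from the stationary moments, and it stops strictly short of the optimal filter
(Theorem \ref{collapse}). The point of the result is its uniformity. At each
finite time all moments are finite and polynomials of any degree are admissible,
yet no choice of a degree growing with time, however fast, gives an asymptotic
improvement. The result is complemented by a sharp growth threshold for
convergence on a finite horizon (Theorem \ref{finite}). The second question has a
negative answer: the LMV recursion can be better than the whole hierarchy by an
arbitrarily large factor (Theorem \ref{example}).

Section 2 contains the definitions and two analytic estimates. Section 3 deals
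with a finite horizon, and section 4 with the collapse. Linear state equations
and two examples are treated in section 5.

\section{Notations and Preliminaries}

Consider the state equation
\begin{equation}
dx(t)=f(x(t))dt+\sum_{i=1}^m g_i(x(t))dw^i(t) \label{SE}
\end{equation}
in $\R^d$, and the observation equation
\begin{equation}
z_k=Cx_k+e_k,\qquad x_k=x(k\Delta),\qquad k=0,1,\ldots, \label{OE}
\end{equation}
where $\Delta>0$ is arbitrary. The following is assumed throughout. The functions
$f,g_i$ are smooth with bounded first derivatives. The $r\times d$ matrix $C$ has
rank $r$. The $e_k$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ positive
definite. The state $x(0)$, the Wiener process $w$ and the sequence $(e_k)$ are
independent, and $x(0)$ has finite moments of all orders. The same is then true of
every $x_k$, whose law is denoted by $\mu_k$.

Write $a=\sum_ig_ig_i^\intercal$, $\jb x=(1+|x|^2)^{1/2}$ and
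$\log_+=\max(\log,0)$. The symbol $E_x$ is the expectation given $x(0)=x$, and
$c$ is a large constant that depends on the model and may change from line to
line. For $0\le\gamma\le1$, the growth of the noise is described by the condition
\begin{equation}
c^{-1}\jb x^{2\gamma}I\le a(x)\le c\jb x^{2\gamma}I\qquad\text{for all }x.
\tag{N$_\gamma$}
\end{equation}
Nondegenerate additive noise corresponds to $\gamma=0$, and nondegenerate
multiplicative noise to $\gamma=1$.

\subsection{Polynomial minimum variance filtering problem}

\begin{definition}
The polynomial filter $\widehat x_k^{(n)}$ of degree $n$ is the componentwise
orthogonal projection of $x_k$ onto the polynomials of total degree at most $n$ in
$(z_0,\ldots,z_k)$. The errors are
\[
\E_n(k)=E|x_k-\widehat x_k^{(n)}|^2,\qquad \E_\infty(k)=\inf_n\E_n(k),
\]
and $\E_\opt(k)=E|x_k-E(x_k\mid z_0,\ldots,z_k)|^2$.
\end{definition}

Products of observations made at different times are allowed, with no limit on
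the memory. Hence $\E_\infty(k)$ is a lower bound for every filter obtained by
applying a linear recursion with data-independent gains to powers of the
observations. The filter $\widehat x_k^{(1)}$ is the best linear filter. It should
be distinguished from the LMV filter of \cite{JO,J}. Under multiplicative noise,
the gain of the latter depends on the data, and so it is not a polynomial filter.

\subsection{Transition densities and heavy tailed weights}

Under (N$_\gamma$), equation (\ref{SE}) has a smooth transition density
$p_t(x,y)$. Put $p=p_\Delta$. Let $B_x$ be the ball with center $x$ and radius
$\jb x/10$. For a unit vector $\omega$, let $U_\omega$ be the closed ball with
center $\omega$ and radius $1/2$.

\begin{lemma}\label{kernel}
If (N$_\gamma$) holds with $1/2<\gamma<1$, then
\begin{equation}
p(x,y)\ge c^{-1}\exp\big(-c(\jb x+\jb y)^{2-2\gamma}\big). \label{T0}
\end{equation}
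If (N$_1$) holds, then
\begin{align}
p(x,y)&\ge c^{-1}\exp\big(-c\log^2\jb x-c\log^2\jb y\big), \label{T1}\\
p(x,y)&\ge c^{-1}R^{-d}\qquad\text{for }R\ge1,\ x\in RU_\omega,\
 y\in RU_\omega\cup2RU_\omega, \label{T2}\\
p(x,y)&\le c\,p_{2\Delta}(x',y)\qquad\text{for }x'\in B_x. \label{T3}
\end{align}
\end{lemma}

\begin{proof}
Both Kolmogorov equations have the form
\[
\partial_tu=\operatorname{div}(\tfrac12a\nabla u+b_1u)+b_2\cdot\nabla u,
\qquad |b_1|+|b_2|\le c\jb x .
\]
The Harnack inequality of \cite{AS} states that a nonnegative solution of such an
equation on $(-1,2)\times\{|\xi|<2\}$ satisfies $u(0,\xi)\le c\,u(1,\xi')$ for
$|\xi|,|\xi'|\le1$. The constant depends only on $d$, the ellipticity constants
and the bounds on $b_1,b_2$.

Let $u\ge0$ be a solution for all positive times, and fix $0<s<t$. Around a point
$\xi$, rescale time by $h$ and space by $\sqrt h\jb\xi^\gamma$. If
$h\le\min(s/2,1/16,\jb\xi^{2\gamma-2})$, the rescaled coefficients obey uniform
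bounds. Hence $u(t',\xi)\le c\,u(t'+h,\xi')$ whenever $t'\ge s$ and
$|\xi'-\xi|\le\sqrt h\jb\xi^\gamma$.

Let $D(x,y)=\int_{[x,y]}\jb\xi^{-\gamma}|d\xi|$. Cut the segment $[x,y]$ into $J$
pieces of equal $D$-length, and put $h=(t-s)/J$. The last inequality applies to
each piece once $J\ge c(D(x,y)^2+(\jb x+\jb y)^{2-2\gamma})$. Therefore
\begin{equation}
u(s,x)\le\exp\big(cD(x,y)^2+c(\jb x+\jb y)^{2-2\gamma}\big)\,u(t,y).
\label{chain}
\end{equation}
For the backward equation with $\gamma=1$, this gives (\ref{T3}).

By linear growth of the coefficients, there is $s<\Delta$ such that $x(s)\in B_x$
with probability at least $1/2$, for every starting point $x$. Thus
$p_s(x,y')\ge c^{-1}\jb x^{-d}$ at some $y'\in B_x$. Apply (\ref{chain}) to the
forward equation, from $(s,y')$ to $(\Delta,y)$. The length $D(y',y)$ is at most
$c(\jb x+\jb y)^{1-\gamma}$ if $\gamma<1$, and at most
$c(1+\log\jb x+\log\jb y)$ if $\gamma=1$. This proves (\ref{T0}) and (\ref{T1}).
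In the situation of (\ref{T2}), the segment $[y',y]$ lies in
$\{\xi:\xi\cdot\omega\ge R/4,\ |\xi|\le3R\}$, so $D(y',y)\le c$.
\end{proof}

The next estimate is a form of the classical inequality behind Krein's
indeterminacy criterion (see \cite{Akh,Koo}).

\begin{lemma}\label{krein}
Let $\Omega\ge1$ be an even function on $\R$, nondecreasing on $[0,\infty)$. Put
$\|\psi\|_\Omega^2=\int_\R\psi^2\Omega^{-1}du$ and
\[
H(\varrho)=\exp E\log\Omega(\varrho(1+|X|)),
\]
where $X$ is a standard Cauchy variable. Every real polynomial
$\psi(u)=\sum_\nu\psi_\nu u^\nu$ satisfies
\[
|\psi_\nu|\le c_0\,\varrho^{-\nu}H(\varrho)^{1/2}\|\psi\|_\Omega
\qquad\text{for all }\nu\ge0,\ \varrho\ge1,
\]
where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $s=\sigma+iy$ with $|s|=\varrho$ and $y\ne0$, and put $Y=\sigma+|y|X$. The
Poisson inequality for $\log|\psi|$ and Jensen's inequality give
\[
\log|\psi(s)|^2\le E\log\psi(Y)^2
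\le\log E\frac{\psi(Y)^2}{\Omega(Y)}+E\log\Omega(Y).
\]
The density of $Y$ is at most $1/|y|$. Hence
$|\psi(s)|^2\le H(\varrho)\|\psi\|_\Omega^2/|y|$. Now use Cauchy's formula on
$|s|=\varrho$, where $|y|^{-1/2}\le|\sin\arg s|^{-1/2}$ is integrable.
\end{proof}

\section{Convergence on a finite horizon}

It is shown in \cite{AC21} that, in scalar Gaussian noise, the conditional mean of
a non-Gaussian, nonconstant input is never a polynomial. Under heavy tails it is not
even a limit of polynomials.

\begin{lemma}\label{static}
Let $\xi\in\R^r$ be square integrable and independent of
$e\sim\mathcal N(0,\Sigma)$, and let $h$ be the density of $\zeta=\xi+e$. Suppose
that $h(\zeta)\ge c^{-1}\exp(-c|\zeta|^\alpha)$ in one of the following senses:
\begin{enumerate}
\item[(a)] for all $\zeta\in\R^r$, with $0<\alpha<1$;
\item[(b)] for $r=1$ and all $\zeta\ge0$, with $0<\alpha<1/2$.
\end{enumerate}
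Then $E(\xi\mid\zeta)$ is not a limit of polynomials in $L^2(h)$.
\end{lemma}

\begin{proof}
Suppose that it is. By Tweedie's formula \cite{Efr},
$E(\xi\mid\zeta)=\zeta+\Sigma\nabla h/h$. So $\partial_1h/h$ is the limit in $L^2(h)$
of polynomials $\varphi_j$.

In case (a), Fubini's theorem gives a subsequence and a line parallel to the first
axis on which the convergence holds with the weight $\exp(-c|u|^\alpha)$. For
$\Omega(u)=\exp(c|u|^\alpha)$, the quantity $H(\varrho)$ is finite for all
$\varrho$. By Lemma \ref{krein}, the $\varphi_j$ converge locally uniformly on the
complexified line. In case (b), the same conclusion follows by applying the lemma to
$u\varphi_j(u^2)$ with $\Omega(u)=\exp((c+1)|u|^{2\alpha})$.

On this line, $h$ is an entire function of order at most $2$, being a Gaussian
convolution. We have shown that $h'/h$ is entire, so $h$ has no complex zeros. By
Hadamard's theorem it is the exponential of a polynomial of degree at most $2$.
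Since $h$ tends to zero at both ends of the real line, it has Gaussian decay. This
contradicts the lower bound.
\end{proof}

\begin{theorem}\label{finite}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $a(x)\le c\jb xI$ and $E\exp(\lambda_0|x(0)|)<\infty$ for some
$\lambda_0>0$, then $\E_\infty(k)=\E_\opt(k)$.
\item[(b)] If (N$_\gamma$) holds with $1/2<\gamma\le1$, then
$\E_\infty(k)>\E_\opt(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\lambda_0\le1$ and $\lambda(t)=\lambda_0e^{-ct}$ with $c$ large. By Ito's
formula, $\exp(\lambda(t)\jb{x(t)})$ is a nonnegative local supermartingale. Hence
$(z_0,\ldots,z_k)$ has an exponential moment. Polynomials are dense in $L^2$ of every
law with an exponential moment \cite[Section 3.2]{DX}.

(b) Let $h$ be the conditional density of $z_k$ given $z_0,\ldots,z_{k-1}$, and let
$C^+$ be the pseudoinverse of $C$. Integrate (\ref{T0}) or (\ref{T1}) over
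$|y-C^+\zeta|\le1$, and over a bounded set of values of $x_{k-1}$ with positive
conditional probability. It follows that $h$ satisfies condition (a) of Lemma
\ref{static}, with a constant that depends on the past observations. If
$\E_\infty(k)=\E_\opt(k)$, then $E(Cx_k\mid z_0,\ldots,z_k)$ is an $L^2$ limit of
polynomials. Along a subsequence, the convergence holds in $L^2(h)$ for almost every
past. This contradicts Lemma \ref{static}.
\end{proof}

Part (a) is essentially known, and is included to show that the threshold is sharp.
Under (N$_\gamma$), and for an initial law with an exponential moment, polynomial
filters converge to the optimal one exactly when $\gamma\le1/2$.

\section{Collapse of the hierarchy}

In this section (N$_1$) is assumed, together with the mean square stability
condition
\begin{equation}
E_x|x(t)|^2\le c\,(1+e^{-t/c}|x|^2)\qquad\text{for all }x\text{ and }t\ge0.
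\tag{S}
\end{equation}

\subsection{The stationary model}

By (\ref{T1}), compact sets are small sets for the chain $(x_k)$. Together with
(S), this implies \cite[Chapter 15]{MT} that the chain has a unique invariant law
$\mu_*$, that $\mu_*$ has a finite second moment, and that the total variation
distance from $\mu_*$ after $k$ steps from $x$ is at most $c\jb x^2e^{-k/c}$. The
stationary sequence $(x_k,e_k)_{k\in\mathbb Z}$ is therefore strongly mixing at a
geometric rate. In particular, the fields $\F_j=\sigma(x_i,e_i:i\le j)$ have a
trivial intersection.

\begin{lemma}\label{stat}
The density of $\mu_*$ is at least $c^{-1}\jb y^{-c}$. There is a constant $c'$,
depending on $\mu_0$, such that $\mu_k\le c'\mu_*$ for all $k\ge1$. Moreover,
$\mu_*$ has a finite moment of order $2+\delta$ for some $\delta>0$.
\end{lemma}

\begin{proof}
By invariance and (\ref{T1}), the density is bounded below on compact sets. By
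(\ref{T2}), $\mu_*(2RU_\omega)\ge c^{-1}\mu_*(RU_\omega)$ for $R\ge1$, and so
$\mu_*(RU_\omega)\ge c^{-1}R^{-c}$. One more use of (\ref{T2}), with $y=R\omega$,
gives the first claim.

Integrating (\ref{T3}) over $x'\in B_x$ with respect to $\mu_*$ shows that
$p(x,y)\mu_*(B_x)$ is at most $c$ times the density of $\mu_*$ at $y$. Since
$\mu_*(B_x)\ge c^{-1}\jb x^{-c}$ and $\mu_0$ has all moments, $\mu_1\le c'\mu_*$.
By invariance, the same bound holds for all $k\ge1$.

Finally, choose $k$ with $E_x|x_k|^2\le c+|x|^2/4$. Interpolation with
$E_x|x_k|^4\le c\jb x^4$ gives $E_x|x_k|^{2+\delta}\le c+|x|^{2+\delta}/2$ for small
$\delta$. Iteration and Fatou's lemma give the last claim.
\end{proof}

Consequently
\[
n_*=\max\Big\{n:\int|x|^{2n}d\mu_*<\infty\Big\}
\]
is finite and at least $1$. The last hypothesis is
\begin{equation}
\int|x|^{2n_*+\delta}d\mu_*<\infty\qquad\text{for some }\delta>0. \tag{M}
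\end{equation}
It holds automatically if $n_*=1$, by Lemma \ref{stat}, and for linear state
equations, by Lemma \ref{linear} below.

Until the end of subsection 4.3 we work with the stationary sequence, and
$\|\cdot\|$ is its $L^2$ norm. Let $Z_L=(z_{-j})_{0\le j<L}$ be the block of the last
$L$ observations. Three families of spaces are needed.
\begin{itemize}
\item $\Q_L$ consists of the square integrable variables $q(Z_L)$, where $q$ is a
polynomial of any degree with $\F_{-L}$-measurable coefficients. These spaces
decrease with $L$.
\item $\Pc_n$ consists of the square integrable variables that have, for every $L$,
such a representation of degree at most $n$.
\item $\Hc_n$, for $n\le n_*$, is the closure of the polynomials of degree at most
$n$, with constant coefficients, in finitely many $z_j$ with $j\le0$.
\end{itemize}
The conditional density of $Z_L$ given $\F_{-L}$ is positive and continuous. Hence
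the coefficients of $q$ are determined by $q(Z_L)$. For the same reason:
\begin{quote}
($*$) If $q_i(Z_L)\to g$ in $L^2$, then along a subsequence the $q_i$ converge almost
surely in $L^2_{\rm loc}(\R^{rL})$ to an $\F_{-L}$-measurable random function $q$, and
$g=q(Z_L)$.
\end{quote}
The aim is to prove that $\bigcap_L\overline{\Q_L}=\Hc_{n_*}$.

\subsection{A bound on the degree}

Multiplicative noise can make the observations grow geometrically up to a height
$\tau$, with a probability that is only polynomially small in $\tau$. The next two
lemmas turn this into a bound on the growth of a polynomial along random rays. The
bound does not depend on the degree of the polynomial.

\begin{lemma}\label{block}
There is $\delta_0>0$ with the following property. Let $|\omega|=1$, and let
$V_\omega\subset\R^r$ be the ball with center $C\omega$ and radius $\delta_0$. Let
$R_1,\ldots,R_\ell\ge1$ satisfy $R_{i+1}\in\{R_i,2R_i\}$. For
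$\zeta_i\in R_iV_\omega$ and arbitrary $\varepsilon_i\in\R^r$, the density
$h_\ell(\cdot\mid x)$ of $(z_1,\ldots,z_\ell)$ given $x_0=x$ satisfies
\[
h_\ell(\zeta+\varepsilon\mid x)\ge
e^{-c|x|^2-c\log^2R_1}\prod_{i=1}^\ell c^{-1}R_i^{-r}e^{-c|\varepsilon_i|^2}.
\]
If $x\in R_1U_\omega$, the factor in front of the product can be omitted.
\end{lemma}

\begin{proof}
Choose $\delta_0$ with $8\delta_0|C^+|\le1$. In the integral that defines $h_\ell$,
restrict $x_i$ to the points
\[
R_i\omega+C^+(\zeta_i-R_iC\omega+u)+u',\qquad
|u|\le\delta_0,\quad u'\in\ker C,\quad|u'|\le R_i/4.
\]
They form a subset of $R_iU_\omega$ of volume at least $c^{-1}R_i^{d-r}$. On this
set $|Cx_i-\zeta_i|\le\delta_0$, so the density of the observation noise is at least
$c^{-1}e^{-c|\varepsilon_i|^2}$. Bound the transitions by (\ref{T2}). For the first
one, use (\ref{T1}) instead if $x\notin R_1U_\omega$.
\end{proof}

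Fix $\omega$. Let $\eta_0,\eta_1,\ldots$ be independent, uniformly distributed on
$V_\omega$, and independent of the model. Put $v=(2^{-j}\eta_j)_{0\le j<k}$, with the
$j$-th component attached to $z_{-j}$. With $Y_j=|x_j|^2+|e_j|^2$, define
\[
\Gamma_b=\Big\{\sum_{j=0}^\ell Y_{-j}\le b+2(\ell+1)EY_0
\ \text{ for all }\ell\ge0\Big\}.
\]
By the ergodic theorem, $P(\Gamma_b)\to1$ as $b\to\infty$. Below, $A_b$ denotes a
constant that depends only on $b$ and the model.

\begin{lemma}\label{ray}
There are an integer $N\ge1$ and a constant $B$, depending only on the model, such
that
\[
E\big(1_{\Gamma_b}\,q(Z_k+\tau v)^2\big)\le
A_b\,\|q(Z_k)\|^2\,(1+\tau)^N\exp\big(B\log_+^2(2^{-k}\tau)\big)
\]
for all $b>0$, $k\ge1$, $\tau\ge0$ and $q(Z_k)\in\Q_k$.
\end{lemma}

\begin{proof}
Let $\ell$ be the number of indices $j\in\{0,\ldots,k-1\}$ with $2^{-j}\tau\ge1$.
Then $\ell\le1+\log_2(1+\tau)$. Split $Z_k=(Z',Z'')$ and $v=(v',v'')$, where one
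prime refers to the older indices $\ell\le j<k$ and two primes to the recent indices
$j<\ell$. Define
\[
\Psi(\zeta')=\int q(\zeta',\zeta'')^2\,h_\ell(\zeta''\mid x_{-\ell})\,d\zeta'',
\]
with $\Psi=q^2$ if $\ell=0$. By the Markov property, $E\Psi(Z')=\|q(Z_k)\|^2$.

\emph{Recent observations.} Suppose $\ell\ge1$. The vector $\tau v''$ is uniform on
$\prod_{j<\ell}2^{-j}\tau V_\omega$. Its density is at most
$\prod_{j<\ell}c\,(2^{-j}\tau)^{-r}$. Compare it with the bound of Lemma \ref{block},
taking $\varepsilon=Z''$ and the radii $2^{-j}\tau$ in chronological order. The first
radius $R_1$ is at most $2$ if $\ell<k$, and equals $2^{1-k}\tau$ if $\ell=k$.
Averaging over $v''$ only, we obtain
\begin{multline*}
E_{v''}\,q(Z'+\tau v',Z''+\tau v'')^2\\
\le\exp\Big(c\ell+c\sum_{j=0}^\ell Y_{-j}+c\log^2R_1\Big)\Psi(Z'+\tau v').
\end{multline*}
On $\Gamma_b$, the exponential factor is at most
$A_be^{c\ell}\exp(B\log_+^2(2^{-k}\tau))$. This bound is trivial for $\ell=0$.

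\emph{Older observations.} For $\ell\le j<k$, the shift $s_j=2^{-j}\tau\eta_j$
satisfies $|s_j|\le c\,2^{\ell-j}$. Condition on $v'$, on the state sequence and on
$\F_{-k}$. Then replacing $Z'$ by $Z'+\tau v'$ amounts to shifting the independent
Gaussian vectors $e_{-j}$ by $s_j$. The event $\Gamma_b$ is contained in
\[
\Gamma'=\{|e_{-j}|^2\le b+2(j+1)EY_0\text{ for }\ell\le j<k\}.
\]
On $\Gamma'$, the ratio of the joint Gaussian density at $(e_{-j})$ to its value at
$(e_{-j}+s_j)$ is at most
\[
\exp\Big(c\sum_{j=\ell}^{k-1}2^{\ell-j}(1+|e_{-j}|)\Big)\le A_be^{c\ell}.
\]
A change of variables gives
$E(1_{\Gamma'}\Psi(Z'+\tau v'))\le A_be^{c\ell}E\Psi(Z')$.

The two estimates prove the lemma, since $e^{c\ell}\le e^c(1+\tau)^N$ with $N$
independent of $b$ and $k$.
\end{proof}

\begin{lemma}\label{degree}
With $N$ as in Lemma \ref{ray}, $\bigcap_k\overline{\Q_k}\subset\Pc_N$.
\end{lemma}

\begin{proof}
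Let $g$ belong to the intersection. Choose $q_k(Z_k)\in\Q_k$ converging to $g$ in
$L^2$. By scaling, we may assume $\|q_k(Z_k)\|\le1$. Write the Taylor expansion
\[
q_k(Z_k+y)=\sum_{\nu\ge0}Q_{k,\nu}(y),
\]
where $Q_{k,\nu}$ is a random homogeneous polynomial of degree $\nu$, independent of
the $\eta_j$. Put $T=2^k$ and
\[
\psi(u)=q_k(Z_k+u^2v),\qquad
\Omega(u)=(1+u^2)^{N+1}\exp\big(B\log_+^2(u^2/T)\big).
\]
Lemma \ref{ray} gives $E(1_{\Gamma_b}\|\psi\|_\Omega^2)\le A_b$. Moreover,
\[
\log\Omega(\sqrt T(1+|X|))\le(N+1)\log(2T)+2(N+1)\log(1+|X|)+4B\log^2(1+|X|),
\]
so that $H(\sqrt T)\le cT^{N+1}\le cT^{2N}$. The coefficient of $u^{2\nu}$ in $\psi$
is $Q_{k,\nu}(v)$. Lemma \ref{krein} with $\varrho=\sqrt T$ therefore yields
\begin{equation}
\|1_{\Gamma_b}Q_{k,\nu}(v)\|\le A_bT^{N-\nu}\qquad\text{for all }\nu. \label{coef}
\end{equation}

Fix $L\le k$, and regard $Q_{k,\nu}(v)$ as a polynomial in
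$(\eta_0,\ldots,\eta_{L-1})$ with the other $\eta_j$ frozen. Its homogeneous part of
degree $\nu$ is obtained by setting those other $\eta_j$ equal to zero. For any
polynomial of degree at most $\nu$, with $\nu\ge1$, the sum of the absolute values of
the coefficients of degree $\nu$ is at most $c_L^\nu$ times its $L^2$ norm on
$V_\omega^L$. Indeed, it suffices to expand it in products of Legendre polynomials on
a cube contained in $V_\omega^L$.

Let $D_{L,\varrho}$ be the set of vectors $y$ with $|y|\le\varrho$ that are supported
on the last $L$ observations. Enlarging $c_L$, we get from (\ref{coef})
\[
\Big\|1_{\Gamma_b}\sup_{y\in D_{L,\varrho}}\sum_{\nu>N}|Q_{k,\nu}(y)|\Big\|
\le A_bT^N\sum_{\nu>N}\Big(\frac{c_L\varrho}{T}\Big)^\nu .
\]
The right side tends to zero as $k\to\infty$. Since $P(\Gamma_b)\to1$, the supremum
tends to zero in probability. Along a subsequence it does so almost surely, for all
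integers $\varrho$.

Now view $q_k$ as a polynomial in $Z_L$ with $\F_{-L}$-measurable coefficients. Almost
surely, on each ball, its uniform distance from the polynomials of degree at most $N$
tends to zero. These polynomials form a finite dimensional space. By ($*$), $g$ is a
polynomial of degree at most $N$ in $Z_L$ with $\F_{-L}$-measurable coefficients. As
$L$ is arbitrary, $g\in\Pc_N$.
\end{proof}

\subsection{The exact degree}

The constant $N$ is far from sharp. It is reduced to $n_*$ by the following lemma,
which also removes the dependence of the coefficients on the remote past.

\begin{lemma}\label{exact}
Under (M), $\Pc_n\subset\Hc_{n_*}$ for every $n\ge0$.
\end{lemma}

\begin{proof}
We use induction on $n$. An element of $\Pc_0$ is $\F_{-L}$-measurable for every $L$,
and so is constant. Let $n\ge1$ and $g\in\Pc_n$.

\emph{Step 1: the leading coefficients are constant.} Index the scalar observations
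$z^i$ by pairs $i=(\text{time},\text{component})$. In the block $Z_L$, write the part
of $g$ of degree $n$ as $\sum\kappa_{i_1\ldots i_n}z^{i_1}\cdots z^{i_n}$, with
$\kappa$ symmetric. In any longer block $Z_{L'}$, the total degree of $g$ is still at
most $n$. By uniqueness of the coefficients, $\kappa_{i_1\ldots i_n}$ is thus the
corresponding coefficient for that block, and is $\F_{-L'}$-measurable. Since $L'$ is
arbitrary, it is constant. This defines a deterministic array $\kappa$ on all indices
with time at most $0$. Let $\kappa^L$ be its restriction to $Z_L$. If $\kappa=0$, then
$g\in\Pc_{n-1}$ and the induction hypothesis applies. Assume from now on that
$\kappa\ne0$.

\emph{Step 2: $n\le n_*$.} Choose $L$ with $\kappa^L\ne0$, and write $g=q(Z_L)$. On the
event $R=|x_{-L}|\ge1$, apply Lemma \ref{block} with $\omega=x_{-L}/R$, with all radii
equal to $R$, and with $\varepsilon=0$. It gives
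\[
E(g^2\mid\F_{-L})\ge c^{-L}\int_{V_\omega^L}q(R\zeta)^2d\zeta
\ge c_{L,n}^{-1}\,|\kappa^L|^2R^{2n}.
\]
The last step uses the equivalence of norms on the polynomials of degree at most $n$.
Its constant does not depend on $\omega$, because translations preserve leading
coefficients. Taking expectations, $\int|x|^{2n}d\mu_*<\infty$.

\emph{Step 3: $\kappa$ is square summable.} Condition on the state sequence and on
$\F_{-L}$. Then $g$ is a polynomial of degree at most $n$ in the Gaussian vectors
$e_{-j}$, $j<L$, with leading array $\kappa^L$. Its projection on the $n$-th Hermite
chaos has squared norm at least $n!\,\lambda_{\min}(\Sigma)^n|\kappa^L|^2$. Hence
$|\kappa^L|\le c\|g\|$ for every $L$.

\emph{Step 4: removal of the leading part.} Let $:\!z^{i_1}\cdots z^{i_n}\!:$ be the
Appell product, which is the coefficient of $s_1\cdots s_n$ in the formal series
\[
\exp\Big(\sum_ls_lz^{i_l}\Big)\Big/E\exp\Big(\sum_ls_lz^{i_l}\Big).
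\]
It equals $z^{i_1}\cdots z^{i_n}$ plus a polynomial of lower degree. By the diagram
formula \cite{GS}, the expectation of the product of two Appell products is a sum of
products of joint cumulants. The sum runs over the partitions of the $2n$ factors in
which every block contains factors of both products.

The cumulants of order at most $2n$ are absolutely summable when one index is fixed.
To see this, split the variables at the largest gap $j$ between their times. The
cumulant would vanish if the two groups were independent. By (M), geometric mixing and
Davydov's covariance inequality \cite{Dav}, each moment entering the cumulant differs
from its value under independence by at most $ce^{-j/c}$. So the cumulant is at most
$ce^{-j/c}$, which is summable.

Each partition therefore defines a kernel with bounded row and column sums. By Schur's
test, for every finitely supported array $\chi$,
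\[
J(\chi)=\sum\chi_{i_1\ldots i_n}:\!z^{i_1}\cdots z^{i_n}\!:
\qquad\text{satisfies}\qquad\|J(\chi)\|\le c|\chi|.
\]
By Step 3, $J(\kappa^L)$ converges in $L^2$ to some $J\in\Hc_n\subset\Hc_{n_*}$. By
($*$), in every block $J$ is a polynomial of degree at most $n$ with the same leading
coefficients as $g$. Thus $g-J\in\Pc_{n-1}$, and the induction is complete.
\end{proof}

The inclusion $\Hc_{n_*}\subset\overline{\Q_L}$ is immediate. So Lemmas \ref{degree}
and \ref{exact} give
\begin{equation}
\bigcap_L\overline{\Q_L}=\Hc_{n_*}. \label{remote}
\end{equation}

\subsection{The limit of the filters}

In the stationary model, let $\E_*$ be the mean square error of the componentwise
projection of $x_0$ onto $\Hc_{n_*}$. Let $\E_\opt$ be that of
$E(x_0\mid z_j,\ j\le0)$. We now return to the model started from $\mu_0$.

\begin{theorem}\label{collapse}
Suppose that the model (\ref{SE})-(\ref{OE}) satisfies (N$_1$), (S) and (M). Then, for
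every initial law with finite moments of all orders,
\begin{equation}
\lim_{k\to\infty}\E_\infty(k)=\lim_{k\to\infty}\E_{n_*}(k)=\E_*, \label{main1}
\end{equation}
\begin{equation}
\lim_{k\to\infty}\ \sup_{n\ge n_*}
E\big|\widehat x_k^{(n)}-\widehat x_k^{(n_*)}\big|^2=0, \label{main2}
\end{equation}
and
\begin{equation}
\limsup_{k\to\infty}\E_\opt(k)\le\E_\opt<\E_*. \label{main3}
\end{equation}
\end{theorem}

\begin{proof}
Let $\varphi(Z_L)$ be a square integrable estimate of $x_0$ in the stationary model,
with error $\E_\varphi$. For $k\ge L$, put
\[
u_k(x)=E\big(|x_0-\varphi(Z_L)|^2\,\big|\,x_{-k}=x\big).
\]
By the Markov property, the backward martingale theorem and the triviality of
$\bigcap_j\F_j$, we have $u_k\to\E_\varphi$ in $L^1(\mu_*)$. In the model started from
$\mu_0$, the same estimate applied at time $k+1$ has error $\int u_kd\mu_1$. This tends
to $\E_\varphi$, because $\mu_1\le c'\mu_*$.

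Taking for $\varphi$ polynomials of degree at most $n_*$ gives
$\limsup\E_{n_*}(k)\le\E_*$. Taking $\varphi(Z_L)=E(x_0\mid Z_L)$ and letting
$L\to\infty$ gives $\limsup\E_\opt(k)\le\E_\opt$.

For the lower bound, define
\[
\varepsilon_k(x)=\inf_qE_x|x_k-q(z_1,\ldots,z_k)|^2,
\]
where $q$ runs over the vector polynomials of all degrees. It is enough to use rational
coefficients. Hence $\varepsilon_k$ is measurable, and an almost minimizing $q$ can be
chosen from a countable family as a measurable function of $x$. In the stationary model,
make this choice at $x=x_{-k}$ and apply it to $Z_k$. The components of the resulting
estimate are in $\overline{\Q_k}$. So $\int\varepsilon_kd\mu_*$ is at least the error of
the projection of $x_0$ onto $\overline{\Q_k}$. Projections onto decreasing closed
subspaces converge to the projection onto their intersection. By (\ref{remote}),
\[
\liminf_{k\to\infty}\int\varepsilon_k\,d\mu_*\ge\E_*.
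\]
On the other hand, $\varepsilon_k\le u_k$ for every polynomial $\varphi$ as above. Thus
$(\varepsilon_k-\E_*)_+\to0$ in $L^1(\mu_*)$. The two facts imply that
$\varepsilon_k\to\E_*$ in $L^1(\mu_*)$. Conditioning on $(x_1,z_0,z_1)$ now gives
\[
\E_\infty(k+1)\ge\int\varepsilon_k\,d\mu_1\longrightarrow\E_*.
\]
This proves (\ref{main1}). Assertion (\ref{main2}) follows, since for $n\ge n_*$ the
expectation in it equals $\E_{n_*}(k)-\E_n(k)$.

Finally, suppose that $\E_\opt=\E_*$. Then the components of
$E(x_0\mid z_j,\ j\le0)$ lie in $\Hc_{n_*}$. Condition on $(z_j)_{j<0}$. Exactly as in
the proof of Theorem \ref{finite}(b), this contradicts Lemma \ref{static}.
\end{proof}

Theorem \ref{collapse} says that the degrees above $n_*$ are useful only during a
transient, whose length can be bounded independently of the degree. If the stationary
fourth moment is infinite, then $n_*=1$ and (M) holds. In that case the best linear
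filter is asymptotically optimal among all polynomial filters, although it is not
optimal. The number $n_*$ depends only on the state equation, and not on $C$, $\Sigma$
or $\Delta$, because $\mu_*$ is the invariant law of the diffusion. The theorem does not
assert that every degree up to $n_*$ brings a strict gain.

\section{Linear state equations and examples}

Let $f(x)=Ax+a_0$ and $g_i(x)=B_ix+b_i$. Such an equation satisfies (N$_1$) as soon as
independent white noises, however small, are added to the entries of $A$ and $a_0$.
Denote by $\Phi(t)$ the fundamental matrix of the homogeneous equation, and put
\[
\mathcal L\varphi(x)=Ax\cdot\nabla\varphi(x)
+\frac12\sum_i(B_ix)^\intercal\nabla^2\varphi(x)B_ix .
\]
The collapse degree can be computed from finite matrices.

\begin{lemma}\label{linear}
For a linear state equation satisfying (N$_1$) and (S), condition (M) holds. Moreover,
$n_*$ is the largest $n$ such that all eigenvalues of $\mathcal L$ on the homogeneous
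polynomials of degree $2n$ have negative real part.
\end{lemma}

\begin{proof}
For homogeneous $\varphi$ we have $E\varphi(\Phi(t)x)=e^{t\mathcal L}\varphi(x)$. So the
eigenvalue condition is equivalent to $E|\Phi(k\Delta)|^{2n}\to0$.

Two solutions driven by the same noise from $x$ and $x'$ differ by $\Phi(t)(x-x')$. By
(S) and scaling, $\Phi(t)\to0$ in $L^2$. If $\mu_*$ has a finite moment of order $2n$,
Lemma \ref{stat} shows that $|x_k|^{2n}$ is uniformly integrable for each starting point.
Hence $E|\Phi(k\Delta)|^{2n}\to0$.

Conversely, suppose that $E|\Phi(k\Delta)|^{2n}<1$ for some $k$, in operator norm. Then
the same holds with exponent $2n+\delta$ for small $\delta>0$. By Minkowski's
inequality, the affine recursion for $(x_{jk})_{j\ge0}$ is bounded in $L^{2n+\delta}$.
So $\mu_*$ has a finite moment of that order.
\end{proof}

\subsection{A state equation without additive noise}

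Example 1 of \cite{J} is $dx=atx\,dt+\sigma\sqrt t\,x\,dw$, with scalars $a$ and
$\sigma\ne0$, $x(t_0)=1$, $t_0>0$ and $z_k=x(t_k)+e_k$. It is not covered by (N$_1$).
However, $x(t_k)$ is the product of $x(t_{k-1})>0$ and an independent lognormal variable.
So the predictive density of $z_k$ satisfies condition (b) of Lemma \ref{static} for
$k\ge1$. The proof of Theorem \ref{finite}(b) then gives $\E_\infty(k)>\E_\opt(k)$ for
every $k\ge1$.

\subsection{The LMV filter against the whole hierarchy}

For $0<\epsilon<1/2$, consider the scalar model
\begin{equation}
dx=-\lambda x\,dt+x\,dw^1+\epsilon\,dw^2,\qquad z_k=x_k+e_k,\qquad
\lambda=\frac{1+\epsilon^3}2, \label{EX}
\end{equation}
with $\Delta=\Sigma=1$. Its moments satisfy $E(x_k\mid x_{k-1})=Fx_{k-1}$ and
$E(x_k^2\mid x_{k-1})=\theta x_{k-1}^2+\rho$, where
\[
F=e^{-\lambda},\qquad\theta=e^{-\epsilon^3},\qquad
\rho=\epsilon^2\int_0^1e^{-\epsilon^3s}ds\in[\epsilon^2/2,\epsilon^2].
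\]
Put $\beta=\theta-F^2$, and note that $1/2<\beta<1$. The LMV filter of \cite{JO,J}
carries a mean $m_k$ and a second moment $S_k\ge m_k^2$. From finite initial values, it
computes
\begin{align*}
V_k&=\theta S_{k-1}+\rho-F^2m_{k-1}^2, & K_k&=V_k/(1+V_k),\\
m_k&=(1-K_k)Fm_{k-1}+K_kz_k, & S_k&=K_k+m_k^2 .
\end{align*}

\begin{theorem}\label{example}
There is an absolute constant $c$ such that, for the model (\ref{EX}),
\[
\lim_{k\to\infty}\E_\infty(k)\ge1-c\epsilon\qquad\text{and}\qquad
\limsup_{M\to\infty}\frac1M\sum_{k=1}^ME(x_k-m_k)^2\le c\sqrt\epsilon .
\]
\end{theorem}

\begin{proof}
In this proof $c$ is absolute. Conditions (N$_1$) and (S) hold. The stationary density
is proportional to $(\epsilon^2+x^2)^{-1-\lambda}$, and is at most
$c\epsilon^2(\epsilon^2+x^2)^{-3/2}$. Thus $n_*=1$, and the stationary second moment is
$\epsilon^2/(2\lambda-1)=1/\epsilon$.

The stationary best linear filter has error $V/(1+V)$, where $V$ is its prediction error
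variance. Since $V\ge E(x_0-Fx_{-1})^2\ge\beta/\epsilon$, the first assertion follows
from Theorem \ref{collapse}.

For the second one, use the decomposition
\begin{equation}
x_k-m_k=(1-K_k)x_k-(1-K_k)Fm_{k-1}-K_ke_k \label{split}
\end{equation}
and the bounds $\beta S_{k-1}+\rho\le V_k\le S_{k-1}+\rho$. They imply
\[
K_k\ge\rho/2,\qquad1-K_k\le(1+\beta m_{k-1}^2)^{-1},\qquad(1-K_k)|m_{k-1}|\le1 .
\]
In particular $|m_k|\ge\rho|z_k|/2-1$.

\emph{The first term of (\ref{split}).} As $K_{k+1}$ is known at time $k$,
\[
E\big((1-K_{k+1})^2x_{k+1}^2\big)\le\rho+E\big((1-K_{k+1})^2x_k^2\big).
\]
If $|x_k|>8/\rho$ and $|e_k|\le|x_k|/2$, then $|m_k|\ge\rho|x_k|/8$, and so
$(1-K_{k+1})^2x_k^2\le c\rho^{-2}$. If $|x_k|>8/\rho$ and $|e_k|>|x_k|/2$, then
$x_k^2\le4e_k^2$ and $|e_k|>4/\rho$. Hence the upper limit of the left side is at most
\[
\rho+\int_{|x|\le8/\rho}x^2d\mu_*+c\rho^{-2}\mu_*(|x|>8/\rho)
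+4E(e_0^2;|e_0|>4/\rho)\le c\epsilon^2\log(1/\epsilon).
\]

\emph{The other two terms.} Put $s_k=\min(1,S_k)$. The mean squares of these terms are at
most $c(Es_{k-1}+\rho)$. To bound $s_k$, let $D_k=V_k^3/(1+V_k)^2$, so that
$K_k+K_k^2=V_k-D_k$. Averaging over $e_k$ only and using convexity,
\[
E_{e_k}S_k=K_k+K_k^2+\big((1-K_k)Fm_{k-1}+K_kx_k\big)^2
\le(S_{k-1}+\rho-D_k)+x_k^2 .
\]
The expression in parentheses on the right is nonnegative. Concavity of the logarithm
gives
\[
E\log(1+S_k)\le E\log(1+S_{k-1})+\rho-E\frac{D_k}{1+S_{k-1}}+E\log(1+x_k^2).
\]
Since $V_k\ge\beta S_{k-1}$, we have $D_k/(1+S_{k-1})\ge\beta^3s_{k-1}^3/8$. By Lemma
\ref{stat}, the last term tends to
$\int\log(1+x^2)d\mu_*\le c\epsilon^2\log(1/\epsilon)$. Summing over $k$,
\[
\limsup_{M\to\infty}\frac1M\sum_{k=1}^MEs_{k-1}^3\le c\epsilon^2\log(1/\epsilon).
\]
By H\"older's inequality, the upper limit of the averages of $Es_{k-1}$ is at most
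$c(\epsilon^2\log(1/\epsilon))^{1/3}\le c\sqrt\epsilon$. Together with (\ref{split}),
this completes the proof.
\end{proof}

The trivial estimate $z_k$ has error $1$ in this model. Thus, for small $\epsilon$ and in
the long run, polynomial filters of any degree remove almost none of the observation
noise, whereas the LMV filter removes almost all of it.

\section{Conclusions}

The limit of the polynomial minimum variance filters was studied for continuous-discrete
models with smooth Lipschitz coefficients and linear observations in nondegenerate
Gaussian noise. It was proved that: 1) under (N$_\gamma$), and for an initial law with an
exponential moment, they converge to the optimal filter exactly when $\gamma\le1/2$;
2) under (N$_1$), (S) and (M), they collapse in the long run, uniformly in the degree, to
the filter of degree $n_*$, which is strictly suboptimal; 3) for linear state equations
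satisfying (N$_1$) and (S), the degree $n_*$ is determined by the stability of the moment
equations; and 4) the LMV filter with data-dependent gain can outperform all of them by an
arbitrarily large factor. For models with multiplicative noise, letting the gain depend on
the data can therefore achieve what no increase of the degree can.

Equations with degenerate noise, such as the oscillators simulated in \cite{J}, are not
covered by the collapse theorem. The nondegeneracy enters its proof only through Lemma
\ref{kernel}, so an extension to them would require a substitute for that lemma.

\end{document}
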